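\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\AM}{\mathsf{AM}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Limits of Convex Splitting for Intersection Checking with Polynomial Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Limits of Convex Splitting}
\institute{}
\maketitle

\begin{abstract}
To check that a polynomial zonotope avoids an unsafe halfspace, one splits its box of factors and overapproximates the image of each piece.
Huang, Luo, Bak and Sun proved that this algorithm converges, and saw it stall in practice.
On normalized inputs of bounded degree with $r$ factors and safety margin $\eps$, it uses at most $O(1/\eps)^{r/2}$ pieces.
Could a better overapproximation, or a better way to split, remove this cost?

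\vspace{1em}
We study every method whose pieces are polytopes in the factor space, each described and processed in polynomial time.
The pieces may overlap and may be chosen with unlimited computation.
Unless the polynomial hierarchy collapses, every such method needs $(1/\eps)^{\Omega(r)}$ pieces on some inputs of degree eight, at all sufficiently small margins of polynomial bit length.
The standard algorithm is therefore worst-case optimal in this class, up to the constant in the exponent.
For margins that are polynomially small in $r$, the lower bound is $(1/\eps)^{(1/16-\delta)r}$ for any $\delta>0$, and assumes only $\NP\ne\coNP$.
The proofs show that if the pieces are few, then a single piece carries the difficulty of a whole instance.
\end{abstract}

\section{Introduction}
A polynomial zonotope is the image of a box under a polynomial map~\cite{althoff,sparse}.
The coordinates of the box are called factors.
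These sets are popular in reachability analysis because nonlinear dynamics can be applied to them with little loss of precision.
The price is paid at the end, when the reachable set has to be compared with the unsafe states.

The standard approach encloses the polynomial zonotope in a zonotope, and halves the range of a factor whenever the enclosure is inconclusive~\cite{bak}.
Huang, Luo, Bak and Sun~\cite{huang} showed that intersection checking is NP-hard, and that the enclosures converge if the factors are split cyclically.
This leaves open whether the algorithm is a good one.
Both of its steps are crude, and both have many possible replacements.
Would it help to cut along well-chosen oblique hyperplanes?
Would it help to replace the zonotope by a semidefinite relaxation, or by an efficient method that has not been invented yet?

NP-hardness does not settle these questions.
It is consistent with a subexponential number of pieces, and says nothing about how that number grows as the set approaches the unsafe region.
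In this work we determine the worst-case number of pieces up to a constant factor in the exponent, under a standard complexity assumption.
The answer is the same for the standard algorithm as for the best combination of polytopal pieces and polynomial-time overapproximation.

The main idea is to ignore all pieces but one.
We encode a hard problem so that any convex piece that is not extremely small contains the whole problem.
A successful check of that piece is then a short proof for the problem, even if the algorithm needed exponentially many other pieces.

\vspace{1em}
\noindent
\textbf{Practical Example.}
The experiment in~\cite{huang} concerns a multi-affine polynomial zonotope with about 50 factors.
After more than an hour and 310{,}000 pieces, its enclosure was still visibly loose.
One might hope to cure such behavior with a better splitting heuristic.
Our results do not analyze that particular set, but they show that, in our model and under our assumptions, no cure works for all multi-affine inputs.

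\vspace{1em}
\noindent
\textbf{Contributions.}
Let $r$ be the number of factors and $\eps$ the margin.
The complexity bounds below concern polytopal pieces with polynomial work per piece, and hold for worst-case inputs and infinitely many $r$.
\begin{itemize}
\item[$\bullet$] Unless the polynomial hierarchy collapses, multi-affine inputs of degree six need $2^{\Omega(r)}$ pieces at a constant margin. With hyperplane splitting, this many are needed even to improve by a constant on the unsplit zonotope (Section~\ref{sec:plateau}).
\item[$\bullet$] With no complexity assumption, we construct a quadratic substitution under which every sufficiently small convex cover has a piece containing an exact scaled copy of the original polynomial (Section~\ref{sec:copy}).
\item[$\bullet$] Our main result is that, unless the polynomial hierarchy collapses, the optimal number of pieces in degree eight is $(1/\eps)^{\Theta(r)}$ for all small $\eps$ of polynomial bit length. If $\eps\le r^{-\Omega(1)}$ and $\NP\neq\coNP$, every method needs essentially the eighth root of the bound for the standard algorithm (Section~\ref{sec:rate}).
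\end{itemize}
Section~\ref{sec:prelim} defines the model and states the results that we use.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.}
Let $I=[-1,1]$. The \emph{corners} of $I^r$ are the points of $\{\pm1\}^r$.
The entrywise product of vectors is $x\odot y$, and $\mu$ is the uniform probability measure on a box.
A set $S$ is \emph{symmetric} if $S=-S$.
For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients.
Then $|p|\le\|p\|$ on $I^r$, and $\|F\circ g\|\le\|F\|$ if all components of $g$ have norm at most one.
For $0<\sigma\le1$, any subset of the unit ball of an $m$-dimensional normed space contains a $\sigma$-net of itself with at most $(3/\sigma)^m$ points.

\begin{definition}[Polynomial Zonotope]
A polynomial zonotope with $r$ factors is a set $P(I^r)$, given by a polynomial map $P:\R^r\to\R^n$.
It is multi-affine if no factor has an exponent above one.
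\end{definition}

The set $P(I^r)$ avoids the halfspace $\{x \mid d^Tx\le\theta\}$ exactly when $p=d^TP$ exceeds $\theta$ on $I^r$.
We therefore work in one dimension.

\begin{definition}[Instance]
An instance is a pair $(p,\theta)$ with rational data and $\|p\|\le1$.
Its margin is $\min_{I^r}p-\theta$, and its size is $r$ plus its bit length.
\end{definition}

Next we define the class of algorithms.
All that we ask of the overapproximation is that it be sound and efficient.

\begin{definition}[Piece and Test]\label{def:test}
A piece is a polytope $K\subseteq I^r$ given by rational linear inequalities, possibly with auxiliary variables.
A test is a polynomial-time algorithm $V$ that reads an instance, a piece $K$ and a hint string, and accepts only if $p>\theta$ on $K$.
It rejects if the piece or the hint is longer than a fixed polynomial in the size of the instance.

A piece is \emph{cleared} if $V$ accepts it with some hint.
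We write $N_V(p,\theta)$ for the least number of cleared pieces that cover $I^r$, or $\infty$ if there is no such cover.
\end{definition}

\begin{example}
The standard algorithm uses boxes as pieces.
It rewrites $p$ in coordinates that map the piece to $I^r$, and bounds it from below by the constant term minus the absolute values of the other coefficients.
(Terms with only even exponents receive a slightly better bound.)
For bounded degree this is a test.
So is checking a rational sum-of-squares certificate of fixed degree and polynomial length, supplied as the hint.
Simplices, parallelotopes and constrained zonotopes inside $I^r$ are all valid pieces.
\end{example}

The number $N_V$ charges nothing for finding the pieces and hints, or for checking that the pieces cover the box.
A lower bound on it thus applies to every splitting rule.
All of our hard instances have size polynomial in $r$.

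\vspace{1em}
\noindent
\textbf{Complexity Tools.}
We use two assumptions, $\NP\ne\coNP$ and the stronger $\coNP\not\subseteq\AM$.
Here $\AM$ is the class of languages with constant-round public-coin interactive proofs~\cite{babai}.
If either assumption fails, the polynomial hierarchy collapses~\cite{bhz}.

The \emph{set-size protocol} of Goldwasser and Sipser~\cite{gs} is an interactive proof of this kind.
It takes a number $T$ and a set of strings with a polynomial-time membership test.
If the set has at least $2T$ elements, the prover can make the verifier accept with probability at least $2/3$.
If it has at most $T$, no prover achieves more than $1/3$.

A \emph{parity form} is a polynomial
\begin{equation}\label{eq:parity}
f(z)=\frac1M\sum_{e=1}^M \pm z_{i_e}z_{j_e}z_{k_e},\qquad z\in\R^m,
\end{equation}
with three distinct variables in each term.
Let $n_j\ge1$ be the number of terms containing $z_j$, so that $\sum_jn_j=3M$.
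H\aa stad~\cite{hastad} proved that for each $\eta>0$ it is NP-hard to distinguish the following two cases, with satisfiable formulas mapped to the first:
\begin{itemize}
\item[$\bullet$] $f$ is \emph{$\eta$-low}: $f(s)\le-1+\eta$ for some corner $s$;
\item[$\bullet$] $f$ is \emph{$\eta$-flat}: $|f|\le\eta$ on $I^m$.
\end{itemize}
In his formulation, $f$ is the fraction of violated minus the fraction of satisfied equations modulo two.
The bound in the second case is two-sided and holds on the whole box because $f$ is odd and multi-affine.

\section{The Initial Error Can Survive Exponentially Many Splits}\label{sec:plateau}

We begin with constant margins, where the idea is easiest to see.
Given a parity form $f$, divide $b=3M$ indices into blocks of sizes $n_1,\dots,n_m$.
For $x,y\in I^b$, let $B_j(x,y)$ be the average of $x_iy_i$ over block $j$, and put
\begin{equation}\label{eq:lift1}
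p(x,y)=f(B(x,y)).
\end{equation}
This polynomial is multi-affine, has degree at most six and $r=6M$ factors, and satisfies $\|p\|\le1$.
If $f$ is $\eta$-flat, then $|p|\le\eta$ on $I^r$.
If $f$ is low, every large convex set reveals it.

\begin{lemma}\label{lem:corners}
Let $f$ be $(\eta/2)$-low, and let the compact convex set $K\subseteq I^r$ contain at least a fraction $\exp(-\eta^2r/288)$ of the corners.
Then $\min_Kp\le-1/8+\eta$.
If moreover $K=P\times Q$ with $P,Q\subseteq I^b$, then $\min_Kp\le-1+\eta$.
\end{lemma}
\begin{proof}
Let $d_K$ be the $\ell_1$-distance to $K$, and let $D$ be its mean over the corners.
Flipping one coordinate changes $d_K$ by at most two.
McDiarmid's inequality~\cite{mcdiarmid} gives $\Pr[d_K=0]\le\exp(-D^2/(2r))$, so $D\le\eta r/12$.
Each partial derivative of $p$ is at most $1/M=6/r$ in absolute value on $I^r$.
Hence any random point $\beta\in I^r$ with $\E\,d_K(\beta)\le D$ satisfies
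\[
\min_Kp\le\E\,p(\beta)+\eta/2 .
\]
Choose a corner $s$ with $f(s)\le-1+\eta/2$, and let $\hat s\in\{\pm1\}^b$ equal $s_j$ on block $j$.

If $(x,y)$ is a uniform corner, so is $(\hat s\odot y,\hat s\odot x)$.
Let $\beta$ be their midpoint.
Since $d_K$ is convex, $\E\,d_K(\beta)\le D$.
We have $\beta=(u,\hat s\odot u)$ with $u=(x+\hat s\odot y)/2$, and the numbers $u_i^2$ are independent with mean $1/2$.
Thus the $B_j(\beta)$ are independent with means $s_j/2$, and $\E\,p(\beta)=f(s)/8$.
This proves the first claim.

If $K=P\times Q$, take $\beta=(x,\hat s\odot x)$ instead.
Then $p(\beta)=f(s)$, and $d_K(\beta)=d_P(x)+d_Q(\hat s\odot x)$ has mean $D$. \qed
\end{proof}

A \emph{hyperplane tree} starts from $I^r$ and repeatedly cuts a piece into two closed parts along an arbitrary hyperplane.
Such a tree always keeps a large product set together, however unbalanced it is.

\begin{lemma}\label{lem:product}
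Let $X,Y\subset\R^b$ be finite and nonempty, with $X\times Y$ contained in the root of a hyperplane tree with $N$ leaves.
Then some leaf contains $X'\times Y'$ for subsets with $|X'|\ge|X|/N$ and $|Y'|\ge|Y|/N$.
\end{lemma}
\begin{proof}
We use induction on $N$, allowing any polytope as the root. The case $N=1$ is trivial.
Suppose that the first cut is $a^Tx+a'^Ty=c$, with $\lambda N$ leaves on its lower side.
Choose a quantile $t$ such that $a^Tx\le t$ for at least $\lambda|X|$ points of $X$, and $a^Tx\ge t$ for at least $(1-\lambda)|X|$ points.
Choose $t'$ in the same way for $a'$ and $Y$.
If $t+t'\le c$, the product of the two lower parts lies on the lower side.
Otherwise the product of the two upper parts lies on the upper side.
Apply the induction hypothesis to that side. \qed
\end{proof}

\begin{theorem}\label{thm:plateau}
Assume $\coNP\not\subseteq\AM$. Let $V$ be a test and let $0<\eta<1/16$ be rational.
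For infinitely many $r$ there is a multi-affine $p$ of degree at most six with $r$ factors, $\|p\|\le1$ and $p(I^r)\subseteq[-\eta,\eta]$, such that:
\begin{enumerate}
\item[(a)] $N_V(p,-1/8+\eta)>\exp(\eta^2r/1200)$;
\item[(b)] every hyperplane tree whose leaves, described without auxiliary variables, are cleared for $(p,-1+\eta)$ has more than $\exp(\eta^2r/1200)$ leaves.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that for every sufficiently large $(\eta/2)$-flat $f$, the polynomial~\eqref{eq:lift1} violates (a) or (b).
We give an interactive proof that accepts these forms and rejects $(\eta/2)$-low ones.
Since small forms can be decided directly, this puts $\coNP$ in $\AM$.

The prover has two options.
The first is to send a piece $K$ and a hint that clear it for $(p,-1/8+\eta)$. In this case let $K^*=K$.
The second is to send a piece
\[
K=\{(x,y)\in I^r\mid a_i^Tx+a_i'^Ty\le c_i\text{ for all }i\},
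\]
a hint that clears it for $(p,-1+\eta)$, and rational numbers $t_i$.
In this case let $K^*\subseteq K$ be the product set defined in $I^r$ by $a_i^Tx\le t_i$ and $a_i'^Ty\le c_i-t_i$.
The verifier runs $V$, and then the set-size protocol on the corners in $K^*$, with $T=2^r\exp(-\eta^2r/288)$.

If $f$ is low and $V$ accepts, then $K^*$ has fewer than $T$ corners by Lemma~\ref{lem:corners}. So the protocol is sound.

Now let $f$ be flat and put $N=\exp(\eta^2r/1200)$.
If (a) fails, some cleared piece contains a fraction $1/N$ of the corners.
If (b) fails, Lemma~\ref{lem:product} gives a cleared leaf containing a product $X'\times Y'$ of at least $2^r/N^2$ corners.
The numbers $t_i=\max_{x\in X'}a_i^Tx$ have polynomial bit length and keep this product in $K^*$.
In both cases $K^*$ has at least $2^r\exp(-\eta^2r/600)\ge2T$ corners for large $r$. \qed
\end{proof}

The unsplit zonotope already proves $p\ge-1$.
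By part (b), exponentially many cuts can fail to raise this bound by $\eta$, although the true set lies in $[-\eta,\eta]$.
The proof of (a) uses only that the corners are covered, and $2^r$ one-point pieces suffice for that.
In this sense corner enumeration is optimal up to the constant in the exponent.

\section{One Piece Contains a Copy of the Problem}\label{sec:copy}

To go beyond $2^r$ pieces we need a version of Lemma~\ref{lem:corners} for very small sets.
This section is purely geometric and makes no complexity assumption.

Fix vectors $q_1,\dots,q_b\in\R^m$ such that in each coordinate the mean absolute value is at most one.
For $x,y\in\R^b$ and $u\in\R^m$, define
\begin{equation}\label{eq:gadget}
B(x,y)=\frac1b\sum_{i=1}^bx_iy_i\,q_i,\qquad g(x,y,u)=\frac{u-B(x,y)}2 .
\end{equation}
Each component of $g$ has norm at most one.
The zeros of $g$ in $I^{2b+m}$ are the points $\zeta(x,y)=(x,y,B(x,y))$ with $x,y\in I^b$.
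For a compact convex set $K$, let
\[
E_K=\{(x,y)\in I^{2b}\mid\zeta(x,y)\in K\},
\]
and call $\mu(E_K)$ the \emph{share} of $K$.
In a cover of the box by $N$ such sets, some set has share at least $1/N$.

Since $\zeta$ is affine in each argument, the \emph{rows} of $E_K$ (with $x$ fixed) and its \emph{columns} (with $y$ fixed) are convex.
The zero set as a whole is curved, and direct expansion gives
\begin{equation}\label{eq:mid}
g\left(\frac{\zeta(x,y)+\zeta(x',y')}2\right)=\frac18B(x-x',y-y').
\end{equation}
A convex set with many zeros of $g$ is thus forced to contain other values too.
We show that these values extend in many directions.

\subsection{Convex Sets with a Large Share}

\begin{lemma}\label{lem:cross}
Let $K$ have share at least $1/N$.
There are $x_0,x_1,y_0\in I^b$ and symmetric compact convex sets $S,T\subseteq I^b$ with $\mu(S),\mu(T)\ge16^{-b}/N$, such that
\[
(x_0+S)\times\{y_0\}\subseteq E_K\qquad\text{and}\qquad\{x_1\}\times(y_0+T)\subseteq E_K .
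\]
\end{lemma}
\begin{proof}
For a compact convex $C\subseteq I^b$ and $c\in C$, put $C[c]=(C-c)\cap(c-C)$.
This is a symmetric convex subset of $I^b$.
The substitution $(c,v)\mapsto(c+v,c-v)$ gives $\int_C\vol(C[c])\,dc=2^{-b}\vol(C)^2$, as in~\cite{stein}.
So some $c$ satisfies
\begin{equation}\label{eq:stein}
\mu(C[c])\ge2^{-b}\mu(C).
\end{equation}
For every $c'\in c+\frac12C[c]$ we have $C[c']\supseteq\frac12C[c]$.
Hence the points $c'$ with $\mu(C[c'])\ge4^{-b}\mu(C)$ have measure at least $4^{-b}\mu(C)$.

Put $\omega=4^{-b}/(2N)$.
Call $(x,y)\in E_K$ \emph{deep} if its row $C$ satisfies $\mu(C[y])\ge\omega$.
The rows of measure at least $1/(2N)$ make up a part of $E_K$ of measure at least $1/(2N)$.
By the previous paragraph, the deep points have measure at least $\omega$.
By Fubini's theorem, some column has measure at least $\omega$ and contains a deep point $(x_1,y_0)$.
The deep point gives $T$.
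Applying~\eqref{eq:stein} to the column gives $x_0$ and $S$, with $\mu(S)\ge8^{-b}/(2N)\ge16^{-b}/N$. \qed
\end{proof}

The next lemma is the core of both lower bounds in Section~\ref{sec:rate}.
It uses two classical facts about a symmetric convex body~\cite{agm}.
Among parallel sections, the central one has the largest volume.
Also, in dimension $k$, the product of the volumes of the body and its polar is at most the squared volume of the unit ball, and hence at most $(2\pi e/k)^k$ (the Blaschke--Santal\'o inequality).

\begin{lemma}\label{lem:main}
Let $0<\sigma\le1$, let $\tau,\kappa>0$, and let $1\le k\le b$ be an integer.
Let $\mathcal A$ be a set of at most $(3/\sigma)^m$ linear functionals on $\R^m$, each satisfying $|a(q_i)|\ge\kappa$ for at least $k$ indices $i$.
Suppose that $K$ has share at least $1/N$, where
\begin{equation}\label{eq:cond}
N^2<512^{-b}\left(\frac\sigma3\right)^{2m}\left(\frac{\kappa k}{5\tau b}\right)^k .
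\end{equation}
Then $g$ is affine on some convex set $K'\subseteq K$ with $8g(K')=z_0+C$, where $\|z_0\|_\infty\le\sigma$, the set $C\subseteq I^m$ is symmetric, compact and convex, and $\max_Ca>\tau$ for all $a\in\mathcal A$.
\end{lemma}
\begin{proof}
Take $x_0,x_1,y_0,S,T$ from Lemma~\ref{lem:cross}. Put $\nu=16^{-b}/N$ and $\Delta=x_1-x_0$.
For $w\in T$, let $K_w\subseteq K$ consist of the midpoints of $\zeta(x_1,y_0+w)$ and $\zeta(x_0-v,y_0)$, with $v\in S$.
This set is convex.
Its $y$-coordinate is constant, so $g$ is affine on it.
By~\eqref{eq:mid},
\[
8g(K_w)=B(\Delta,w)+B(S,w).
\]
It remains to choose $w$ so that $z_0=B(\Delta,w)$ and $C=B(S,w)$ have the stated properties.

First we show that $z_0$ is often small.
It lies in $[-2,2]^m$, which is covered by at most $(3/\sigma)^m$ cubes of side $2\sigma$.
The preimage in $T$ of one of these cubes has measure at least $(\sigma/3)^m\nu$.
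Fix $w'$ in this preimage and let $w''$ range over it.
The points $w=(w''-w')/2$ lie in $T$ and satisfy $\|B(\Delta,w)\|_\infty\le\sigma$.
They form a set of measure at least
\begin{equation}\label{eq:good}
2^{-b}(\sigma/3)^m\nu .
\end{equation}

Next we show that $C$ is rarely thin.
For $a\in\mathcal A$, let $D$ be the diagonal matrix with entries $a(q_i)$, so that $a(B(v,w))=v^TDw/b$.
The vectors $w$ for which $\max_Ca\le\tau$ lie in the symmetric convex set
\[
W_a=\{w\in I^b\mid v^TDw\le\tau b\text{ for all }v\in S\}.
\]
Choose a set $J$ of $k$ indices with $|D_{ii}|\ge\kappa$, and let $S_J$ be the projection of $S$ to $\R^J$.
Since $S\subseteq I^b$, we have $\vol_k(S_J)\ge2^k\nu$.
The matrix $D$ maps $W_a\cap\R^J$ into $\tau b$ times the polar of $S_J$.
The two facts above give
\[
\mu(W_a)\le2^{-k}\vol_k(W_a\cap\R^J)
\le2^{-k}\left(\frac{\tau b}\kappa\right)^k\frac{(2\pi e/k)^k}{2^k\nu}
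\le\frac1\nu\left(\frac{5\tau b}{\kappa k}\right)^k .
\]
By~\eqref{eq:cond}, the sum of these bounds over $\mathcal A$ is smaller than~\eqref{eq:good}.
So some $w\in T$ has $\|z_0\|_\infty\le\sigma$ and lies in no $W_a$. \qed
\end{proof}

\subsection{Exact Copies}

If the vectors $q_i$ are well spread, Lemma~\ref{lem:main} applies to all directions at once.

\begin{theorem}\label{thm:copy}
For every $0<\delta<1/4$ there is $c>0$ with the following property.
For all $m\ge1$ and $r\ge m^2/c$ there is a quadratic map $g:\R^r\to\R^m$ such that, if $\rho>0$ and $I^r$ is covered by
\[
N\le\left(\frac c{m^2\rho}\right)^{(1/4-\delta)r}
\]
compact convex sets, then one of these sets $K$ admits an affine map $\varphi:I^m\to K$ with
\[
g(\varphi(z))=\rho z\qquad\text{for all }z\in I^m .
\]
The map $g$ vanishes at the origin. Its components have norm at most one and rational coefficients of $O(\log r)$ bits.
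\end{theorem}
\begin{proof}
Fix an integer $t\ge\max(6,1/\delta)$ and let $b=\lfloor(r-m)/2\rfloor$.
We use the map~\eqref{eq:gadget}. If a factor is left over, $g$ ignores it and we work in the slice where it is zero.
Choose $c\le2^{-30}/t$ so small that $r\ge m^2/c$ implies
\[
b\ge\Big(1-\frac1t\Big)\frac r2,\qquad 2m\le\frac bt,\qquad(360tm)^{2m}<2^b,\qquad(12tm)^m<e^{2b/t^2}.
\]

Draw $q_1,\dots,q_b$ independently and uniformly from $\{1/t,2/t,\dots,1\}^m$.
If $\|a\|_\infty=1$, then $\Pr[|a^Tq_i|<1/(2t)]\le1/t$, as one sees by conditioning on all coordinates except one where $|a_j|=1$.
By Hoeffding's inequality, this event occurs for more than $2b/t$ indices with probability at most $e^{-2b/t^2}$.
Take a union bound over a $1/(4tm)$-net of the unit sphere of $\|\cdot\|_\infty$.
Passing to the net changes $a^Tq_i$ by at most $1/(4t)$.
So we can fix the $q_i$ such that every unit vector $a$ has $|a^Tq_i|\ge\kappa=1/(4t)$ for at least $k=\lceil(1-2/t)b\rceil$ indices.

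Consider a cover as in the statement, and a member $K$ of share at least $1/N$.
Since $N\ge1$, we have $m^2\rho\le c$.
Put $\sigma=8m\rho\le1$ and $\tau=3m\sigma$, and let $\mathcal A$ be a $\sigma$-net of the same unit sphere.
To check~\eqref{eq:cond}, write $s=960tm^2\rho$.
Then $\kappa k/(5\tau b)\ge1/s$, $\sigma/3=s/(360tm)$ and $2^{20}s\le m^2\rho/c\le1$.
Moreover $k-2m\ge(1-3/t)b$, which is at least both $b/2$ and $2(1/4-\delta)r$.
The right side of~\eqref{eq:cond} therefore exceeds
\[
1024^{-b}s^{-(k-2m)}\ge(2^{20}s)^{-(k-2m)}\ge\left(\frac c{m^2\rho}\right)^{2(1/4-\delta)r}\ge N^2 .
\]

Let $K'$, $z_0$ and $C$ be given by Lemma~\ref{lem:main}.
As $C\subseteq I^m$, every unit vector $a$ satisfies $\max_{z\in C}a^Tz>\tau-m\sigma\ge2\sigma\|a\|_1$.
Hence $C\supseteq2\sigma I^m$, and $g(K')\supseteq(\sigma/8)I^m=m\rho I^m$.
Choose $\alpha_j^\pm\in K'$ with $g(\alpha_j^\pm)=\pm m\rho\,e_j$, and put
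\[
\varphi(z)=\frac1m\sum_{j=1}^m\left(\frac{1+z_j}2\alpha_j^++\frac{1-z_j}2\alpha_j^-\right).
\]
For $z\in I^m$ this is a convex combination of points of $K'$. Since $g$ is affine on $K'$, we get $g(\varphi(z))=\rho z$. \qed
\end{proof}

For any polynomial $F$, the polynomial $F\circ g$ thus restricts to $F(\rho z)$ inside one piece.
This holds even if the cover was designed with full knowledge of $F$.

\section{The Optimal Number of Pieces}\label{sec:rate}

We first record the cost of the standard algorithm.
This is the classical second-order convergence of centered forms, with explicit constants.

\begin{proposition}\label{prop:upper}
On an instance of degree at most $d\ge1$ and margin at least $\eps\in(0,1]$, the standard algorithm with cyclic splitting uses at most $(4d^2/\eps)^{r/2}$ pieces.
\end{proposition}
\begin{proof}
After $j$ full rounds, each piece has the form $c+hI^r$, with $h=2^{-j}$ and $|c_i|+h\le1$.
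The terms of $p(c+h\alpha)$ of degree at least two have total norm at most $\nu=\binom d2h^2$.
Let $\lambda$ be the minimum of the affine part on $I^r$.
The zonotope bound is at least $\lambda-\nu$, while $\theta+\eps\le\lambda+\nu$.
So the piece is cleared once $d^2h^2\le\eps$.
This first happens at some $h\ge\sqrt\eps/(2d)$, with at most $h^{-r}$ pieces. \qed
\end{proof}

Call a sequence $\eps=\eps(r)$ of positive rationals \emph{admissible} if its bit length is bounded by a polynomial in $r$.
Constant sequences are admissible, as is $2^{-r}$.
For bounded degree and admissible margins, the boxes in Proposition~\ref{prop:upper} have polynomial descriptions, so the standard algorithm fits Definition~\ref{def:test}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:all}
Assume $\coNP\not\subseteq\AM$.
There are absolute constants $c,\eps_0>0$ such that the following holds for every test $V$ and every admissible $\eps\le\eps_0$.
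For infinitely many $r$, some instance with $r$ factors, degree at most eight and margin at least $\eps$ has
\[
N_V(p,\theta)\ge(1/\eps)^{cr}.
\]
\end{theorem}
\begin{proof}
Let $f$ be a parity form~\eqref{eq:parity}. In this proof, low and flat refer to $\eta=10^{-4}$.
Give coordinate $j$ the probability $n_j/(3M)$, and write $|z|_t$ and $\langle a,z\rangle$ for the resulting $L_t$ norms and inner product on $\R^m$.

\vspace{0.5em}
\noindent\emph{Step 1: a quartic with a gap.}
Let $F(z)=|z|_4^4+4f(z)$.
If a random term of $f$ is listed in random order, each of its three indices has the distribution above.
H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
|f(z)-f(z')|\le3\,|z-z'|_2\,\max(|z|_4,|z'|_4)^2 .
\end{equation}
Suppose that $f$ is flat.
Given $z$, obtain $z'$ by setting to zero the entries of absolute value above $12$.
Then $|f(z')|\le12^3\eta$ and $|z-z'|_2\le|z|_4^2/12$.
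By~\eqref{eq:holder}, $|f(z)|\le12^3\eta+|z|_4^4/4$, so $F\ge-1$ on $\R^m$.

Suppose instead that $f$ is low at the corner $s$.
If $|z-s|_4\le1/20$, then~\eqref{eq:holder} gives
\begin{equation}\label{eq:low}
F(z)\le1.05^4-4(1-\eta)+12\cdot0.05\cdot1.05^2\le-2 .
\end{equation}

\vspace{0.5em}
\noindent\emph{Step 2: the instance.}
Let $\ell=4\cdot80^4$, and divide $b=3M\ell$ indices into blocks of sizes $\ell n_j$.
In~\eqref{eq:gadget}, take $q_i=(3M/n_j)e_j$ for $i$ in block $j$.
Then $B_j$ is again a block average, and $\langle a,q_i\rangle=a_j$.
For a power of two $\rho\le1$, define
\[
p=\frac{\rho^4}5F(g/\rho)=\frac{|g|_4^4+4\rho f(g)}5,\qquad\theta=-\frac{2\rho^4}5 .
\]
This instance has degree eight, $\|p\|\le1$, and $r=2b+m=\Theta(M)$ factors.
If $f$ is flat, its margin is at least $\rho^4/5$.

\vspace{0.5em}
\noindent\emph{Step 3: if $f$ is low and $\rho$ is at most a suitable absolute constant $\rho_0$, every cleared piece has share below $\rho^M$.}
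Suppose that $K$ has share at least $\rho^M$.
Put $\sigma=\rho/5$ and $\tau=9\rho$.
Let $\mathcal A$ be a $\sigma$-net, in $|\cdot|_{4/3}$, of
\[
U=\{a\in\R^m\mid|a|_{4/3}=1,\ |a|_1\ge1/40\}.
\]
For $a\in U$, let $\beta$ be the probability that $|a_j|\ge1/80$.
H\"older's inequality gives $1/40\le1/80+\beta^{1/4}$, so $\beta\ge80^{-4}$.
We may thus take $\kappa=1/80$ and $k=80^{-4}b=12M$ in Lemma~\ref{lem:main}.
Since $m\le3M$, the right side of~\eqref{eq:cond} is at least $C_0^{-M}\rho^{-6M}$ for an absolute constant $C_0$.
For small $\rho_0$ this exceeds $\rho^{-2M}$, and the lemma provides $K'$, $z_0$ and $C$.

We claim that $C$ has a point within $|\cdot|_4$-distance $\sigma$ of $8\rho s$.
If not, separation gives $a$ with $|a|_{4/3}=1$ and
\[
\max_{z\in C}\langle a,z\rangle+\sigma<8\rho\langle a,s\rangle\le8\rho|a|_1\le8\rho .
\]
The maximum is nonnegative because $C$ is symmetric, so $a\in U$.
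As $C\subseteq I^m$, passing to a nearest point of $\mathcal A$ raises the maximum by at most $\sigma$.
It remains below $\tau$, contradicting Lemma~\ref{lem:main}.

Since $\|z_0\|_\infty\le\sigma$, some point of $K$ therefore has $|g-\rho s|_4\le2\sigma/8=\rho/20$.
By~\eqref{eq:low}, $p\le\theta$ at this point, so $K$ is not cleared.

\vspace{0.5em}
\noindent\emph{Step 4: a short proof of flatness.}
Let $n\ge2b\rho^{-M}$ be the least power of two with this property.
Form a grid in $I^{2b}$ from the midpoints of $n$ equal subintervals of $I$.
Every axis-parallel line meets $E_K$ in an interval.
Replacing the uniform measure by the grid measure one coordinate at a time shows that the fraction of grid points in $E_K$ differs from the share of $K$ by at most $2b/n\le\rho^M$.

Consider the following protocol.
The prover sends a power of two $\rho\le\rho_0$ of polynomial bit length, a piece $K$ and a hint.
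The verifier builds $(p,\theta)$ and runs $V$.
It then runs the set-size protocol on the grid points in $E_K$, with $T=2\rho^Mn^{2b}$.
Membership is decided by linear programming.
By Step~3, low forms are rejected with probability at least $2/3$.

For a flat $f$, choose $\rho$ with $5\eps\le\rho^4<80\eps$.
Then the margin is at least $\eps$, and $\rho\le\rho_0$ if $\eps_0$ is small.
If $N_V(p,\theta)\le\rho^{-M}/4$, some cleared piece accounts for at least $2T$ grid points, and the prover succeeds.
As $\coNP\not\subseteq\AM$, this must fail for arbitrarily large flat forms.
For those, $N_V(p,\theta)>(80\eps)^{-M/4}/4\ge\eps^{-cr}$, provided $c$ and $\eps_0$ are small enough. \qed
\end{proof}

\subsection{An Explicit Exponent}

The constants in Theorem~\ref{thm:all} are very small.
When the margin decreases with $r$, exact copies give a much better exponent from a weaker assumption.

\begin{theorem}\label{thm:explicit}
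Assume $\NP\ne\coNP$.
Let $V$ be a test, let $0<\delta<1/16$ and $\gamma>0$, and let $\eps\le r^{-\gamma}$ be admissible.
For infinitely many $r$, some instance with $r$ factors, degree at most eight and margin $\eps$ has
\[
N_V(p,\theta)\ge(1/\eps)^{(1/16-\delta)r}.
\]
\end{theorem}
\begin{proof}
Suppose that the conclusion fails for all $r\ge r_0$.
We give $\NP$ certificates for the $\coNP$-complete statement that a graph $G$ on $m$ vertices has no independent set of size $n+1$, where $1\le n<m$.
Let
\[
F(z)=n\Big(\sum_jz_j^4+2\sum_{\{i,j\}\in E(G)}z_i^2z_j^2\Big)-\Big(\sum_jz_j^2\Big)^2 ,
\]
so that $\|F\|\le m^3$.
Let $A$ be the adjacency matrix of $G$.
By the Motzkin--Straus theorem~\cite{ms}, the minimum of $x^T(\mathrm{Id}+A)x$ over probability vectors $x$ is the reciprocal of the independence number.
So $F\ge0$ if the statement is true.
If it is false, let $z$ be $1/m$ times the indicator vector of an independent set of size $n+1$.
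Then $z$ lies in the simplex $\Sigma=\operatorname{conv}\{0,e_1,\dots,e_m\}$, and $F(z)=-(n+1)/m^4$.

A certificate consists of an instance $(p,\theta)$ of degree at most eight, a piece $K$, a hint, rational points $\alpha_0,\dots,\alpha_m$, and a rational $\lambda>0$.
Let $\psi(z)=\alpha_0+\sum_jz_j(\alpha_j-\alpha_0)$.
The verifier checks in polynomial time that $V$ accepts, that all $\alpha_j$ lie in $K$, and that
\begin{equation}\label{eq:check}
\|\lambda(p\circ\psi-\theta)-F\|<m^{-4}.
\end{equation}
If the checks pass, then $\psi(\Sigma)\subseteq K$, so $p\circ\psi>\theta$ and $F>-m^{-4}$ on $\Sigma$.
Hence the statement is true.

Conversely, let the statement be true.
Take $c$ from Theorem~\ref{thm:copy}, and choose $r\ge r_0$, polynomial in $m$, with $r\ge m^2/c$ and $r^{\gamma\delta}\ge4m^4/c$.
With $g$ from that theorem, put $p=m^{-3}F\circ g$ and $\theta=-\eps$.
This instance has polynomial size and margin $\eps$.
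Let $\rho$ be the power of two with $2m^2\eps^{1/4}\le\rho<4m^2\eps^{1/4}$.
Then $c/(m^2\rho)\ge\eps^{-(1/4-\delta)}$, and our supposition gives
\[
N_V(p,\theta)<\eps^{-(1/16-\delta)r}\le\left(\frac c{m^2\rho}\right)^{(1/4-\delta)r}.
\]
By Theorem~\ref{thm:copy}, some cleared piece $K$ admits an affine $\varphi:I^m\to K$ with $p\circ\varphi=m^{-3}\rho^4F$.
Take $\alpha_0=\varphi(0)$, $\alpha_j=\varphi(e_j)$ and $\lambda=m^3/\rho^4$.
The left side of~\eqref{eq:check} is then $\lambda\eps\le m^{-5}/16$.

It remains to make the points rational.
The vertices of $K$ have polynomial bit length, and each $\alpha_j$ is a convex combination of at most $r+1$ of them.
The left side of~\eqref{eq:check} is Lipschitz in the points $\alpha_j\in I^r$, with constant at most $\lambda$ times a polynomial in $m$.
Rounding the convex weights to polynomially many bits therefore keeps the points in $K$ and preserves~\eqref{eq:check}.
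Thus $\NP=\coNP$, a contradiction. \qed
\end{proof}

The proof only needs the pieces to cover the zeros of $g$, and these are global minimizers of $p$.
So the bound persists if regions without a minimizer may be discarded for free, as in gradient-based pruning.

The bound also separates the method from the problem.
For $\eps=2^{-r}$ it requires $2^{\Omega(r^2)}$ pieces, whereas algorithms from real algebraic geometry decide these instances exactly in total time $2^{O(r\log r)}$~\cite{renegar}.

\vspace{1em}
Finally, the complexity assumption can be exchanged for a structural one.
Let $L(p,K)\le\min_Kp$ be a bounding rule, efficient or not, defined for all polynomials and compact convex sets.
Call it \emph{monotone} if $L(\lambda p,K)=\lambda L(p,K)$ for $\lambda>0$, and $L(p,K)\le L(p\circ\varphi,I^m)$ for every affine $\varphi:I^m\to K$.
The standard zonotope bound is not monotone, since it can get worse after a split~\cite{huang}.
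This is one reason why the theorems above do not assume monotonicity.

\begin{corollary}
Let $L$ be monotone, and suppose that $L(F,I^m)<0$ for some nonzero nonnegative form $F$ of degree $d\ge2$.
For each $0<\delta<1/4$ there is $c'>0$ such that, for all large $r$, some $p$ with $r$ factors, degree at most $2d$, $\|p\|\le1$ and minimum zero has the following property.
For every $\eps>0$, any cover of $I^r$ by compact convex sets with $L(p,K)>-\eps$ has more than $(c'/\eps)^{(1/4-\delta)r/d}$ members.
\end{corollary}
\begin{proof}
Scale $F$ so that $\|F\|=1$, and choose $\kappa>0$ with $L(F,I^m)\le-\kappa$.
Take $c$ and $g$ from Theorem~\ref{thm:copy}, and put $p=F\circ g$, $\rho=(\eps/\kappa)^{1/d}$ and $c'=\kappa(c/m^2)^d$.
A smaller cover would have a member with $L(p,K)\le L(\rho^dF,I^m)\le-\eps$. \qed
\end{proof}

\section{Related Work}
Polynomial zonotopes were introduced by Althoff~\cite{althoff} and given a sparse form in~\cite{sparse}.
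The closest work is that of Huang, Luo, Bak and Sun~\cite{huang}, which proves NP-hardness and convergence but no lower bound on the number of pieces.
The same authors later developed optimization algorithms for the multi-affine sets that arise from uncertain linear systems~\cite{huang2}.
Our results do not rule out gains on such structured families.

In global optimization, the accumulation of boxes near minimizers is known as the cluster problem.
Its analysis relates the number of boxes to the convergence order of the bounds~\cite{du,wechsung}.
Kreinovich~\cite{kreinovich} showed that accurate range estimation is NP-hard even on a single small box.
Small convex pieces are harder to control, since they can be thin in directions tailored to the input.
Section~\ref{sec:copy} deals with this difficulty.

For branching on general hyperplanes, Dey, Dubey and Molinaro~\cite{dey} and Gl\"aser and Pfetsch~\cite{glaser} prove unconditional lower bounds on tree size.
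They consider integer programs with linear programming bounds.
Baldi and Slot~\cite{baldi} bound the degree of sum-of-squares certificates on an unsplit box, and Ahmadi, Dash, Hua and Stellato~\cite{ahmadi} combine such certificates with spatial branching.
Our main bounds are conditional, but do not depend on the type of relaxation.

Several of our tools have precedents in complexity theory.
Paturi and Pudl\'ak~\cite{pp} and Drucker~\cite{drucker} prove conditional limits on the success probability of polynomial-time satisfiability algorithms.
Like ours, their results draw a conclusion about exponential behavior from the efficiency of a single step.
Composing a hard problem with a fixed gadget is the method of lifting theorems in communication complexity~\cite{raz}.
Lemma~\ref{lem:product} is a weighted form of the rectangle argument used for linear decision lists~\cite{lists}.

\section{Conclusions}
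The overapproximate and split algorithm looks easy to improve.
We have shown that, unless the polynomial hierarchy collapses, no choice of polytopal pieces and polynomial-time overapproximation improves its worst-case number of pieces in degree eight by more than a constant factor in the exponent, at small admissible margins.
For polynomially small margins, the best coefficient of $r\log(1/\eps)$ lies between $1/16$ and $1/2$.
We have not determined its value, and our lower bounds do not cover bilinear polynomial zonotopes.

The proofs also suggest where larger gains may be found.
They rely on the pieces being convex in the factors, and say nothing against splitting on nonlinear intermediate quantities such as $g$.
In reachability analysis, the states at earlier time steps are quantities of this kind.
Keeping them available for splitting is a natural direction for future work.

\begin{thebibliography}{99}
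\bibitem{ahmadi} Ahmadi, A.A., Dash, S., Hua, Y., Stellato, B.: Disjunctive sum of squares. arXiv:2605.28674 (2026)
\bibitem{althoff} Althoff, M.: Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets. In: HSCC (2013)
\bibitem{agm} Artstein-Avidan, S., Giannopoulos, A., Milman, V.D.: Asymptotic Geometric Analysis, Part I. AMS (2015)
\bibitem{babai} Babai, L., Moran, S.: Arthur--Merlin games: a randomized proof system, and a hierarchy of complexity classes. J. Comput. Syst. Sci. 36 (1988)
\bibitem{bak} Bak, S., Bogomolov, S., Hencey, B., Kochdumper, N., Lew, E., Potomkin, K.: Reachability of Koopman linearized systems using random Fourier feature observables and polynomial zonotope refinement. In: CAV (2022)
\bibitem{baldi} Baldi, L., Slot, L.: Degree bounds for Putinar's Positivstellensatz on the hypercube. arXiv:2302.12558 (2023)
\bibitem{bhz} Boppana, R.B., H\aa stad, J., Zachos, S.: Does co-NP have short interactive proofs? Inf. Process. Lett. 25 (1987)
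\bibitem{lists} Chattopadhyay, A., Mahajan, M., Mande, N.S., Saurabh, N.: Lower bounds for linear decision lists. Chicago J. Theor. Comput. Sci. (2020)
\bibitem{dey} Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. 198 (2023)
\bibitem{drucker} Drucker, A.: Nondeterministic direct product reductions and the success probability of SAT solvers. In: FOCS (2013)
\bibitem{du} Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. 5 (1994)
\bibitem{glaser} Gl\"aser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320 (2023)
\bibitem{gs} Goldwasser, S., Sipser, M.: Private coins versus public coins in interactive proof systems. In: STOC (1986)
\bibitem{hastad} H\aa stad, J.: Some optimal inapproximability results. J. ACM 48 (2001)
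\bibitem{huang} Huang, Y., Luo, E., Bak, S., Sun, Y.: On the difficulty of intersection checking with polynomial zonotopes. arXiv:2305.09901 (2023)
\bibitem{huang2} Huang, Y., Luo, E., Bak, S., Sun, Y.: Reachability analysis for linear systems with uncertain parameters using polynomial zonotopes. arXiv:2406.11056 (2024)
\bibitem{sparse} Kochdumper, N., Althoff, M.: Sparse polynomial zonotopes: a novel set representation for reachability analysis. IEEE Trans. Autom. Control 66 (2021)
\bibitem{kreinovich} Kreinovich, V.: Range estimation is NP-hard for $\eps^2$ accuracy and feasible for $\eps^{2-\delta}$. Reliab. Comput. 8 (2002)
\bibitem{mcdiarmid} McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics (1989)
\bibitem{ms} Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math. 17 (1965)
\bibitem{pp} Paturi, R., Pudl\'ak, P.: On the complexity of circuit satisfiability. In: STOC (2010)
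\bibitem{raz} Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19 (1999)
\bibitem{renegar} Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. 13 (1992)
\bibitem{stein} Stein, S.: The symmetry function in a convex body. Pacific J. Math. 6 (1956)
\bibitem{wechsung} Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. J. Glob. Optim. 58 (2014)
\end{thebibliography}
\end{document}
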